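\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Critical Delays and Stability Regions\\ of Large Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the \emph{stability region} in delay space of a large
random delay-differential equation. The equation has $n$ identical first order
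nodes and a fixed number $m$ of delays. Its coupling matrices are independent real
or complex Gaussian matrices, and the damping lies in the transition window at
May's stability threshold. As $n\to\infty$, the whole stability region converges
to a bounded random set which, in projective coordinates, is the complement of a
Poisson process of balls.

Along each ray in delay space, and in particular for commensurate delays, the
destabilizing and the stabilizing \emph{critical delays} each converge to a
homogeneous Poisson process with an explicit rate. A nonzero delay margin is
asymptotically exponentially distributed. For oscillating nodes with complex
Gaussian coupling, in the same window, the region instead has at least a constant
times $(n\log n)^{m/4}$ components in every box, with probability tending to one.
The proofs rest on a new result for random matrices: the rightmost eigenvalues of
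a Gaussian matrix pencil move linearly on their natural scale, with independent
Gaussian velocities.
\end{abstract}

\section{Introduction}

Ecosystems, neural networks and arrays of oscillators consist of many units which
act on each other after a time lag. The individual couplings are seldom known, and
since the work of May \cite{May} it has been common to model them as random. In
this paper we study May's model with $m\ge1$ delays, that is, the
\emph{delay-differential equation} (DDE)
\begin{equation}\label{eq:dde}
 \dot x(t)=-\mu x(t)+\sum_{k=0}^m\sigma_kG_k\,x(t-h_k),\qquad h_0=0 .
\end{equation}
The weights $\sigma_k>0$ are fixed and satisfy $\sum_k\sigma_k^2=1$. The $G_k$ are
independent $n\times n$ \emph{Ginibre matrices}. This means that the entries are
independent centered Gaussian variables of variance $1/n$, either all real or all
complex and circularly symmetric. The \emph{eigenvalues} of \eqref{eq:dde} are the
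roots $s$ of
\begin{equation}\label{eq:char}
 \det\Big((s+\mu)I-\sum_{k=0}^m\sigma_ke^{-h_ks}G_k\Big)=0 .
\end{equation}
The \emph{stability region} $\St_n\subset\RR_+^m=[0,\infty)^m$ consists of the
delays for which all eigenvalues have negative real part. A vector of delays is
\emph{critical} if some eigenvalue is purely imaginary.

Much is known about these sets for equations of low order or special form.
Stability can be lost and regained several times as a delay grows \cite{CG}, and
the critical curves of scalar two-delay problems have been classified
\cite{HH,GNC}. For general matrices there are algorithms. Chen, Gu and Nett
\cite{CGN} treat commensurate delays by a matrix pencil. Jarlebring \cite{Jar}
parameterizes the critical surfaces by the unit eigenvalues of quadratic eigenvalue
problems of size $n^2$; see also \cite{JH} and the recent contour method
\cite{GT}. The dimension is identified in \cite{Jar} as the main obstacle, and
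stability for all delays in a box is NP-hard to decide when the number of delays is
part of the input \cite{TO}. Such methods and bounds do not tell us what the
stability region of a typical large system looks like.

For random systems, the analytical results that we know of are of two types. The
first type locates the stability threshold to leading order. Jirsa and Ding
\cite{JD} find that a common delay does not move May's threshold $\mu=1$, and
Pigani et al.\ \cite{Pig} treat commuting matrices. In these cases the
characteristic equation splits into scalar ones. The second type resolves the
transition, but has no delays. The rightmost eigenvalues of a Ginibre matrix form a
Poisson process in the limit, by Bender \cite{Ben}, Akemann and Phillips \cite{AP}
and Cipolloni, Erd\H os, Schr\"oder and Xu \cite{CESX}; see \cite{CEX} for
non-Gaussian entries. The probability of stability therefore rises from $0$ to $1$
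in a window of values of $\mu$ whose width is of order $(n\log n)^{-1/2}$.

We determine the limit of the entire set $\St_n$ for $\mu$ in this window. The
matrices do not commute, the number of delays is arbitrary but fixed, and no bound
is placed on the delays. The limit is random and depends on the delays on the scale
of order one. It has stability switches, and a delay can stabilize an unstable
system. To our knowledge, no such limit law has been obtained before, even for the
delay margin with one delay.

The determinantal and Pfaffian formulas behind \cite{Ben,AP,CESX} are not available
for \eqref{eq:char}, and we use the results of these papers only at $h=0$. Some of
our other tools also have predecessors. Conditioning on an eigenpair is classical
\cite{Ede}, and Fyodorov \cite{Fyo} uses a Kac--Rice formula for ensembles between
the real and the complex one. The orthogonal expansion of $\det(I-A)$ is used in
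\cite{BCG}. The idea of identifying an extremal process from its invariance under
Gaussian perturbations is taken from Biskup and Louidor \cite{BL}, and our limit is
a max-stable field related to those of \cite{KSH}.

\section{Results}

Section~\ref{sect:motivation} explains the scales of the problem, and
Section~\ref{sect:main} states the theorems. The random matrix result is proved in
Sections~\ref{sect:det} and~\ref{sect:motion}. It is applied to free delays,
commensurate delays and oscillators in Sections~\ref{sect:free}--\ref{sect:osc}.

\subsection{Motivation}\label{sect:motivation}

Let $m=1$. As in \cite{Jar}, put $s=i\omega$ and regard $\varphi=h_1\omega$ as an
independent variable. The critical delays are then $(\varphi+2\pi p)/\omega$ with
$p\in\mathbb Z$, where $\mu+i\omega$ is an eigenvalue of
$M(\varphi)=\sigma_0G_0+\sigma_1e^{-i\varphi}G_1$. The numbers $e^{-i\varphi}$ are
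among the $2n^2$ eigenvalues of a quadratic eigenvalue problem. We first count how
many of these matter.

\begin{prop}\label{prop:count}
In the complex case, with $m=1$ and fixed $\mu\in(0,1)$, the number $N_n$ of such
pairs $(\varphi,\omega)\in[0,2\pi)\times\RR$ satisfies
\[
 \frac{\EE N_n}{n}\to(1-\mu^2)\,\sigma_1\int_{-1}^1
 \frac{2\sigma_1^2y^2+\sigma_0^2(1-y^2)}{\sqrt{\sigma_1^2y^2+\sigma_0^2(1-y^2)}}\,dy .
\]
\end{prop}
\begin{proof}
We have $M'=-i\sigma_1^2M+i\sigma_0\sigma_1B$, where $M$ and
$B=\sigma_1G_0-\sigma_0e^{-i\varphi}G_1$ are independent Ginibre matrices. Let
$\lambda=\mu+i\omega$ be an eigenvalue of $M$ with squared condition number $O$.
Then $\re\lambda'=\sigma_1^2\omega+\sigma_0\sigma_1\sqrt{O/(2n)}\,Z$, where $Z$ is
standard normal and independent of $M$. By the Kac--Rice formula,
\[
 \EE N_n=2\pi\int\varrho_n(\lambda)\,\EE\big[\,|\re\lambda'|\;\big|\;\lambda\big]\,d\omega ,
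 \qquad \varrho_n(\lambda)=\frac n\pi e^{-n|\lambda|^2}\sum_{j<n}\frac{(n|\lambda|^2)^j}{j!}.
\]
Given $\lambda$ with $|\lambda|<1$, the variable $O/(n(1-|\lambda|^2))$ converges in
law to $1/\Gamma$, where $\Gamma$ has density $xe^{-x}$ \cite[Theorem 1.1]{BD}.
Moreover, $\EE[O\mid\lambda]\le n$ for every $\lambda$, by the exact formula in
\cite{WS}. We may thus pass to the limit under the integral. The variable
$T=Z/\sqrt{2\Gamma}$ has density $\frac34(1+x^2)^{-5/2}$, so that
$\EE|a+bT|=(2a^2+b^2)/(2\sqrt{a^2+b^2})$. The substitution
$\omega=y\sqrt{1-\mu^2}$ gives the result.
\end{proof}

The term of order $n$ vanishes at $\mu=1$, which is where stability becomes
possible. The relevant scales there are
\[
 \gamma=\tfrac12\big(\log n-5\log\log n-\log(2\pi^4)\big),\qquad
 d=\sqrt{\frac{\gamma}{4n}},\qquad \eps=(4nd)^{-1/2}.
\]
Note that $\eps\asymp(n\log n)^{-1/4}$ and $\eps^2\ll d\ll\eps$. We take the
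following result from the literature, where it is stated in Cartesian coordinates.

\begin{thm}[{\cite[Theorems 1 and 2]{CESX}}]\label{thm:known}
Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of a Ginibre matrix, ordered by
decreasing real part. In the real case, list only those with $\im\lambda_j\ge0$.
Write
\[
 \log\frac{\lambda_j}{1+d}=\eps^2x_{j,n}+i\eps y_{j,n}.
\]
Then $(x_{j,n},y_{j,n})_{j\ge1}$ converges in law to the points $(x_j,y_j)$ of a
Poisson process of intensity $(2\pi)^{-1/2}e^{-x}dx\,dy$, ordered by decreasing
$x-y^2/2$. In the real case the intensity is restricted to $y>0$.
\end{thm}

The crossing frequencies are thus of order $\eps$, and a delay of order one gives a
phase $\varphi$ of order $\eps$. This changes $M$ by order $\eps$ in norm, which is
far more than the distance $d$ from $\lambda_j$ to the bulk of the spectrum. Yet
stability depends on $\re\lambda_j$ to accuracy $o(\eps^2)$. Perturbation bounds in
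terms of norms are therefore of no use. We must also rule out that other eigenvalues
emerge from the bulk as $\varphi$ varies.

\subsection{Main results}\label{sect:main}

We fix $t\in\RR$ and, unless otherwise stated, let
\begin{equation}\label{eq:window}
 \mu=1+d+t\eps^2 .
\end{equation}
Put $\kappa=\frac12$ in the real case and $\kappa=1$ in the complex case. For
$\phi\in\RR^{m+1}$ let
\[
 \av\phi=\sum_{k=0}^m\sigma_k^2\phi_k,\qquad
 \|\phi\|_\sigma^2=\sum_{k=0}^m\sigma_k^2\phi_k^2 .
\]
Delay vectors are regarded as elements of $\RR^{m+1}$ with $h_0=0$. We use the
projective coordinates
\[
 \eta(h)=\frac{h}{1+\av h}\in\Sigma:=\{\eta\ge0:\ \eta_0=0,\ \av\eta\le1\}.
\]
The face $\av\eta=1$ of the simplex $\Sigma$ corresponds to infinite delays.

Let $(E_j,\phi_j)$ be the points of a Poisson process on $\RR\times\RR^{m+1}$ with
intensity
\begin{equation}\label{eq:intensity}
 e^{-E}dE\prod_{k=0}^m\frac{\sigma_k\,d\phi_k}{\sqrt{2\pi}},
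\end{equation}
restricted to $\av\phi>0$ in the real case. Define
\begin{equation}\label{eq:f}
 f_j(\eta)=E_j-\tfrac12\big\|\phi_j-\av{\phi_j}\eta\big\|_\sigma^2,\qquad
 \St=\{h\in\RR_+^m:\ f_j(\eta(h))<t\text{ for all }j\},
\end{equation}
and number the points by decreasing $f_j(0)$. Each set $\{f_j\ge t\}$ is a ball in
the variable $\eta$ for the norm $\|\cdot\|_\sigma$, or is empty.

We say that an event which depends on $n$ and $J$ holds \emph{for large $J$} if its
probability satisfies $\lim_{J\to\infty}\liminf_{n\to\infty}\PP=1$.

\begin{thm}[Free delays]\label{thm:free}
Assume \eqref{eq:window}, in the real or the complex case. The equations
\eqref{eq:dde} and the Poisson process can be realized on one probability space,
together with random real analytic functions $f_{j,n}$ on $\Sigma$, so that the
following holds. For each $j$ we have $f_{j,n}\to f_j$ in probability, uniformly on
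$\Sigma$, and the same is true of every derivative. Moreover:
\begin{enumerate}
\item[(a)] Let $\mathcal H\subset\RR_+^m$ be bounded. For large $J$, the DDE has
 for all $h\in\mathcal H$ eigenvalues $s_1,\ldots,s_J$ with
 \[
  \re s_j=\eps^2\,\frac{f_{j,n}(\eta(h))-t}{1+\av h},
 \]
 and every eigenvalue with $\re s\ge0$ is one of these or, in the real case, the
 conjugate of one.
\item[(b)] For large $J$,
 \[
  \St_n=\{h\in\RR_+^m:\ f_{j,n}(\eta(h))<t,\ j=1,\ldots,J\}.
 \]
\item[(c)] Almost surely, $\St$ is bounded and is defined by finitely many of the
 $f_j$. For each $h$,
 \[
  \PP(h\in\St_n)\to\PP(h\in\St)=\exp\big(-\kappa(1+\av h)e^{-t}\big).
 \]
\end{enumerate}
\end{thm}

Next, fix a direction $\nu\in\RR_+^m\setminus\{0\}$ and let $h=\tau\nu$ with
$\tau\ge0$. Integer vectors $\nu$ give commensurate delays. The \emph{delay margin}
is $\tau_n=\inf\{\tau\ge0:\tau\nu\notin\St_n\}$. Define $\vartheta\in(0,\pi/2)$ and
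$c_\nu>0$ by
\[
 \cos\vartheta=\frac{\av\nu}{\|\nu\|_\sigma},\qquad
 c_\nu=\frac{\tan\vartheta-\vartheta}{\pi}.
\]

\begin{thm}[Delays on a ray]\label{thm:ray}
Assume \eqref{eq:window}, in the real or the complex case. The values of $\tau$ at
which eigenvalues enter the right half-plane, and the values at which they leave
it, each converge in law on bounded intervals to a homogeneous Poisson process. The
respective rates are
\[
 r_+=\kappa e^{-t}\av\nu(1+c_\nu),\qquad r_-=\kappa e^{-t}\av\nu\,c_\nu .
\]
For every $T\ge0$,
\[
 \PP(\tau_n>T)\to\exp(-\kappa e^{-t}-r_+T).
\]
The number of stability intervals on the whole ray converges in law, and the limit
law has mean $(1+c_\nu)\exp(-\kappa e^{-t})$.
\end{thm}

The two Poisson processes are not independent, since an eigenvalue may enter and
later leave. Quite different behavior occurs if the nodes oscillate. Consider
\begin{equation}\label{eq:osc}
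 \dot x(t)=(-\mu+i\omega_0)x(t)+\sum_{k=0}^m\sigma_kG_k\,x(t-h_k),\qquad\omega_0>0 .
\end{equation}
Isolated stability islands are well known for delay-coupled oscillators
\cite{RSJ}. With random coupling they appear throughout delay space.

\begin{thm}[Oscillators]\label{thm:osc}
Assume \eqref{eq:window} and let the $G_k$ be complex. Let $\St_n'$ be the stability
region of \eqref{eq:osc}, with $\omega_0$ fixed, and let $B\subset(0,\infty)^m$ be a
nonempty bounded open box. Then
\[
 \operatorname{vol}(\St_n'\cap B)\to\int_B\exp\big(-(1+\av h)e^{-t}\big)\,dh
 \quad\text{in probability}.
\]
There is a constant $c>0$ such that, with probability tending to one, at least
$c\,(n\log n)^{m/4}$ connected components of $\St_n'$ lie inside $B$.
\end{thm}

All three theorems follow from one statement about matrices. Let
$G,G_1',\ldots,G_m'$ be independent Ginibre matrices, all real or all complex, and
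put
\[
 G(w)=G+\eps\sum_{l=1}^mw_lG_l',\qquad w\in\CC^m .
\]
The parameter $w$ is complex also when the matrices are real. Let
$\xi_1,\xi_2,\ldots\in\CC^m$ be independent of each other and of the points
$(x_j,y_j)$, with independent standard normal real and imaginary parts.

\begin{thm}[Linear motion]\label{thm:motion}
Let $\lambda_j$ be the eigenvalues of $G$, as in Theorem~\ref{thm:known}. On a
suitable probability space, $(x_{j,n},y_{j,n})\to(x_j,y_j)$ and the following holds
for every $K>0$.
\begin{enumerate}
\item[(a)] For each $j$, with probability tending to one, $\lambda_j$ continues to a
 holomorphic eigenvalue $\lambda_j(w)$ of $G(w)$ on $|w|\le K$. Uniformly on this
 ball,
 \[
  \eps^{-2}\log\frac{\lambda_j(w)}{\lambda_j}\to\xi_j^Tw\quad\text{in probability}.
 \]
\item[(b)] For large $J$, and simultaneously for all $|w|\le K$, each eigenvalue of
 $G(w)$ with real part greater than $1+d-K\eps^2$ equals $\lambda_j(w)$ or, in the
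 real case, $\overline{\lambda_j(\bar w)}$ for some $j\le J$.
\end{enumerate}
\end{thm}

In the proofs, $C$ and $c$ are positive constants independent of $n$, and $n$ is
large. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one that tends to zero
in probability. We shall use that, for the roots $z_i$ of a monic polynomial with
holomorphic coefficients, $\max_i\re z_i$ and $\sum_i(\re z_i-\tau)_+$ are continuous
and plurisubharmonic. Indeed, on a complex line the roots are locally holomorphic
off a discrete set, and such a set is removable. For a nonnegative plurisubharmonic
function, the supremum over a ball is at most $C$ times the mean over the doubled
ball.

\subsection{Determinants conditioned on an eigenpair}\label{sect:det}

We treat the real and the complex case together. Let $X_1,\ldots,X_r$ be
independent real Ginibre matrices, with $r$ fixed, and put
\[
 A(b)=\sum_{l=1}^rb_lX_l,\qquad P(b)=\det(I-A(b)),\qquad b\in\CC^r .
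\]
Since $(X_1+iX_2)/\sqrt2$ is a complex Ginibre matrix, every linear combination of
our matrices has the form $A(b)$. The map from its coefficients to $b$ is a linear
isometry, which we leave out of the notation.

Fix a unit vector $a\in\CC^r$. For $z\neq0$ put $b=a/z$, and write other vectors as
\begin{equation}\label{eq:coord}
 b'=(1-\zeta)b+\beta,\qquad \zeta\in\CC,\quad b^*\beta=0 .
\end{equation}
Let $D$ be the derivative of $P(b')$ with respect to $\zeta$ at $b'=b$. For a unit
vector $v\in\CC^n$, let $p_v$ be the density of $A(a)v$. For a function $\Psi\ge0$ of
the matrices, of $z$ and of the line spanned by $v$, define
\[
 \KK_z[\Psi]=|z|^{2n-2}\int p_v(zv)\,\EE\big[\Psi\mid A(a)v=zv\big]\,dv .
\]
The integral is over complex projective space, which has volume
$\pi^{n-1}/(n-1)!$. At an eigenpair, the real Jacobian of
$(z,v)\mapsto(A(a)-zI)v$ is the squared modulus of the derivative of the
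characteristic polynomial, namely $|z|^{2n-2}|D|^2$. The Kac--Rice formula
\cite[Chapter 6]{AW} therefore reads
\begin{equation}\label{eq:KR}
 \EE\sum_{(z,v)}\Psi=\int_\CC\KK_z\big[|D|^2\Psi\big]\,d^2z .
\end{equation}
The sum is over the eigenpairs of $A(a)$, which are almost surely simple. It
includes all of them if $|a^Ta|<1$, and the nonreal ones if $a$ is real.

The estimates depend on the parameters
\begin{gather*}
 R=|z|,\qquad \Delta=R-1,\qquad \mathcal I=R^2-1-2\log R,\qquad
 \varpi(z)=\sqrt n\,\Delta^{-1}e^{-n\mathcal I},\\
 \rho=\frac{b^Tb}{|b|^2},\qquad \delta=|1-\rho|,\qquad
 q=1-|\rho|^2,\qquad W=\frac1{n\delta^2}.
\end{gather*}
Note that $q=1-|a^Ta|^2$ and $q\le2\delta$. The number $\delta$ measures how far
$A(b)$ is from being real. We call $z$ \emph{regular} if $\delta\ge4(R^2-1)$.

\begin{lem}\label{lem:det}
Suppose that $n^{-1/2}\le\Delta\le4$ and $\delta>0$. Then
\begin{equation}\label{eq:rough}
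 \KK_z[|D|^2]\le C\sqrt n\,\Delta^{-1}e^{-n\mathcal I/2}(1+W)^3 .
\end{equation}
If $z$ is regular, then for $|\zeta|\le\Delta/4$ and $|\beta|^2\le\Delta/4$,
\begin{equation}\label{eq:key}
 \KK_z\big[|P(b')|^2\big]\le C\varpi(z)\Big(|\zeta|^2+\frac{|\beta|^2}{n\Delta}\Big),
\end{equation}
and
\begin{equation}\label{eq:dens}
 \KK_z[|D|^2]\le C\varpi(z),\qquad \KK_z\big[|v^Tv|^2|D|^2\big]\le CW\varpi(z).
\end{equation}
The constants do not depend on $a$ or $z$.
\end{lem}
\begin{proof}
Multiply $a$ and $z$ by a common phase so that $z=R$. Then $\rho=a^Ta$. Put
$g=v^Tv$, $N=1-|\rho g|^2$ and $u=|g|^2/N$.

\emph{The weight.} The entries $\chi$ of $A(a)v$ are independent Gaussian variables
with $\EE|\chi|^2=1/n$ and $\EE\chi^2=\rho g/n$. Hence
\[
 p_v(Rv)=\Big(\frac n\pi\Big)^nN^{-n/2}\exp\Big(-nR^2\,\frac{1-|g|^2\re\rho}{N}\Big),
 \qquad \frac{1-|g|^2\re\rho}{N}=1+\frac{\delta^2-q}2\,u .
\]
For uniformly distributed $v$, the variable $|g|^2$ has density
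$\frac{n-1}2(1-x)^{(n-3)/2}$ on $[0,1]$. (The quantity $1-|g|^2$ is the sphericity
statistic $4\det/\operatorname{tr}^2$ of a $2\times2$ Wishart matrix.) We have
$1-|g|^2=N(1-qu)$, $d|g|^2=N^2du$ and $1/N\le1+u$. Together with Stirling's formula,
this gives for every function $F\ge0$
\begin{equation}\label{eq:weight}
 \KK_z\Big[\frac{F(u)}{1-|g|^2}\Big]\le
 Cn^{3/2}e^{-n\mathcal I}\int_0^{1/q}Y(u)\sqrt{1+u}\,F(u)\,du ,
\end{equation}
where $Y(u)=(1-qu)^{(n-5)/2}e^{nR^2(q-\delta^2)u/2}$. The maximum of
$\log(1-x)+R^2x$ is $\mathcal I$. For regular $z$ we also have
$(R^2-1)q\le\delta^2/2$, and we can use $1-x\le e^{-x}$. Thus
\begin{equation}\label{eq:Y}
 Y(u)\le Ce^{n\mathcal I/2}e^{-u/(2W)}\ \text{ always},\qquad
 Y(u)\le Ce^{-u/(4W)}\ \text{ for regular }z .
\end{equation}

\emph{One column.} Condition on $A(a)v=Rv$. Then $v-A(b')v=\zeta v-A(\beta)v$.
Corresponding entries $\chi'$ of $A(\beta)v$ and $\chi$ of $A(a)v$ satisfy
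$\EE\chi'\bar\chi=0$ and $\EE\chi'\chi=\beta^Ta\,g/n$. By Gaussian regression, the
conditional mean of $A(\beta)v$ is
\[
 \frac{R\,g\,\beta^Ta}{N}\,\big(\bar v-\overline{\rho g}\,v\big).
\]
Here $|\beta^Ta|^2\le q|\beta|^2$ and
$\|\bar v-\overline{\rho g}v\|^2=1-|g|^2+\delta^2|g|^2$. The squared norm of the mean
is therefore at most $R^2|\beta|^2qu(1+\delta^2u)$. Each entry has conditional
variance at most $|\beta|^2/n$. Consequently, any $j+2$ entries of $v-A(b')v$ have a
total conditional second moment of at most
\begin{equation}\label{eq:mj}
 m_j(b'):=2|\zeta|^2+C|\beta|^2\Big(\delta u(1+u)+\frac{j+2}n\Big).
\end{equation}
This holds for every $b'\in\CC^r$, with $\zeta$ and $\beta$ given by
\eqref{eq:coord}.

\emph{The determinant.} After a real orthogonal change of basis, $v$ and $\bar v$
span the first two coordinate directions. The conditioning then involves only the
first two columns of the $X_l$. Replace the first two columns of $I-A(b')$ by
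\[
 y_1=v-A(b')v,\qquad y_2=\bar v-A(b')\bar v=\overline{v-A(\bar b')v}.
\]
This multiplies $|P(b')|^2$ by $1-|g|^2$. Expand the determinant linearly in the
other columns $e_i-A(b')e_i$. We obtain one term for each set
$S\subset\{3,\ldots,n\}$ of columns in which the random part is chosen. Given $y_1$
and $y_2$, these terms are orthogonal. If $|S|=j$, the term has second moment
$j!\,(|b'|^2/n)^j\|y_1^S\wedge y_2^S\|^2$, where $y^S$ denotes the rows of $y$ in
$S\cup\{1,2\}$.

A Gaussian vector satisfies $\EE\|y\|^4\le3(\EE\|y\|^2)^2$, whether or not it is
centered. By the Cauchy--Schwarz inequality and $\binom{n-2}jj!\le n^j$, we conclude
that
\begin{equation}\label{eq:second}
 \EE\big[|P(b')|^2\mid A(a)v=Rv\big]\le
 \frac3{1-|g|^2}\sum_{j\ge0}|b'|^{2j}m_j(b')\,m_j(\bar b').
\end{equation}

\emph{Summation.} The coordinates \eqref{eq:coord} of $\bar b$ satisfy
$|\zeta|=\delta$ and $|\beta|^2\le q$. Take $b'=(1-\zeta)b$ in \eqref{eq:second},
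divide by $|\zeta|^2$ and let $\zeta\to0$. The sum is then at most
$C\Delta^{-1}\delta^2((1+u)^2+\sqrt W)$, because $1/(n\Delta\delta)\le\sqrt W$. Now
\eqref{eq:weight} and the first bound in \eqref{eq:Y} give \eqref{eq:rough}.

Let $z$ be regular. Then $8\Delta\le\delta\le2$ and $W\le1$. For the stated $\zeta$
and $\beta$ we have $|b'|^2\le1-\Delta/3$, and the coordinates $\zeta',\beta'$ of
$\bar b'$ satisfy
\[
 |\zeta'|\le\delta+|\zeta|+R|\beta|\sqrt q\le C\delta,\qquad
 |\beta'|\le2\sqrt q+|\beta|\le C\sqrt\delta .
\]
Note that $\delta u\le(u/W)/(n\Delta)$ and $1/(n\Delta)\le\delta$. With
$Q=(1+u/W)^2(1+j\Delta)$, formula \eqref{eq:mj} yields
\[
 m_j(b')\le CQ\Big(|\zeta|^2+\frac{|\beta|^2}{n\Delta}\Big),\qquad
 m_j(\bar b')\le CQ\delta^2 .
\]
The sum over $j$ contributes a factor $C/\Delta$, and the integral over $u$ a factor
$CW$. Since $n^{3/2}W\delta^2=\sqrt n$, this proves \eqref{eq:key}. Letting
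$\zeta\to0$ with $\beta=0$ gives the first bound in \eqref{eq:dens}. For the second,
insert the factor $|g|^2\le u$ in the integral.
\end{proof}

We next integrate these bounds over
$\Omega_x=\{z:\re z>1+d+x\eps^2,\ |z|\le5\}$, where $x\ge-K$ and $K$ is fixed.
Eigenvalues with $|z|>5$ can be neglected, since the standard tail bound for the
norm of a Gaussian matrix gives $\EE[\|A(a)\|;\|A(a)\|>5]\le e^{-cn}$.

The function $n\mathcal I$ is convex in $R$. At $R=1+d$ its value is $\gamma/2+o(1)$
and its derivative is $(1+o(1))\eps^{-2}$. The choice of $\gamma$ means that
$\sqrt n\,d^{-1}e^{-\gamma/2}\asymp\eps^{-3}$. On the circle $R=1+d+x'\eps^2$, with
$x'\ge x$, we therefore have $\varpi\le C\eps^{-3}e^{-x'/2}$. This circle meets
$\Omega_x$ in an arc of length at most $C\eps\sqrt{x'-x}$. Hence
\begin{equation}\label{eq:reg}
 \int_{\Omega_x}\varpi(z)\,d^2z\le Ce^{-x/4}.
\end{equation}
The irregular points on the same circle form a set of length at most $C\Delta$,
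because $\delta\ge|\sin\arg\rho|$. If $q\ge\eps^2/K$, then $W\le C\log n$. Since
$e^{-\gamma/4}=n^{-1/8+o(1)}$ and $\sqrt n\,\eps^2\le1$, it follows from
\eqref{eq:rough} that
\begin{equation}\label{eq:irreg}
 \EE\,\#\{\text{irregular eigenvalues in }\Omega_x\}\le Cn^{-1/9}e^{-x/4}
 \qquad\text{if }q\ge\eps^2/K .
\end{equation}

\begin{lem}\label{lem:tail}
Fix $K$. Let $a$ be a unit vector and $x\ge0$. Each of the following events has
probability at most $Ce^{-cx}+Ce^{-cn}$, uniformly in $a$.
\begin{enumerate}
\item[(a)] For some $\beta\perp a$ with $|\beta|\le K$, the matrix $A(a+\eps\beta)$
 has an eigenvalue with real part at least $1+d+x\eps^2$.
\item[(b)] For some unit vector $a'$ with $|a'-a|\le K\eps$, the matrix $A(a')$ has a
 real eigenvalue which is at least $1+d+x\eps^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Phi(M)=\sum(\re z-1-d-(x-1)\eps^2)_+$, where the sum is over the eigenvalues of
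$M$. Let $Z$ be an independent complex Ginibre matrix. Since $\Phi$ is
plurisubharmonic and the law of $Z$ is invariant under multiplication by a phase,
\[
 \EE\,\Phi(A(a+\eps\beta))\le\EE\,\Phi(A(a+\eps\beta)+\eps Z).
\]
For $|\beta|\le2K$, the matrix on the right is $1+O(\eps^2)$ times $A(\tilde a)$,
where $\tilde a\in\CC^{r+2}$ is a unit vector with $q\ge\eps^2/2$. Integrating
\eqref{eq:reg} and \eqref{eq:irreg} over $x$, and using \eqref{eq:dens}, we bound the
expectation by $C\eps^2e^{-cx}+Ce^{-cn}$. On the event (a), the mean of
$\Phi(A(a+\eps\beta))$ over $|\beta|\le2K$ is at least $c\eps^2$. Markov's inequality
proves (a).

For (b), write $a'=\alpha(a+\eps\beta)$ with $\beta\perp a$. Then $|\alpha|\le1$,
$\arg\alpha=O(\eps)$ and $|\beta|\le2K$. So (b) implies (a) with $2K$ and $x/2-C$ in
place of $K$ and $x$.
\end{proof}

The bound \eqref{eq:key} says that the conditioned determinant grows at most linearly
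on a domain much larger than the one we need. As in Liouville's theorem, it must
then be nearly linear on the smaller domain.

\begin{lem}\label{lem:linear}
Fix $K$. Let $a=a_n$ be unit vectors which are real or satisfy $q\ge\eps^2/K$. With
probability tending to one, every eigenvalue $z$ of $A(a)$ with $\re z>1+d-K\eps^2$
continues to a holomorphic eigenvalue $z(\beta)$ of $A(a+\eps\beta)$ on
$\{\beta\perp a,\ |\beta|\le K\}$. Uniformly in these $z$ and $\beta$,
\[
 z(\beta)=z\exp\big(\eps^2(\ell_z(\beta)+o_P(1))\big),
\]
where $\ell_z$ is linear and $\|\ell_z\|=O_P(1)$. The corresponding unit eigenvectors
of $A(a)$ satisfy $v^Tv=o_P(1)$.
\end{lem}
\begin{proof}
With probability tending to one, all these eigenvalues are regular points of
$\Omega_{-K}$. This follows from \eqref{eq:irreg} if $q\ge\eps^2/K$. For real $a$ it
follows from Theorem~\ref{thm:known}, since $\delta=2|\sin\arg z|$ and $\eps\gg d$.

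For a regular $z\in\Omega_{-K}$ put
\[
 H(\zeta,\beta)=\eps^{-2}P\big((1-\eps^2\zeta)b+\eps\beta\big).
\]
We have $\Delta\ge d/2$, so $1/(n\Delta)\le8\eps^2$ and $\Delta/(4\eps^2)\ge\gamma/8$.
Thus \eqref{eq:key} gives
\[
 \KK_z[|H(\zeta,\beta)|^2]\le C\varpi(z)(|\zeta|^2+|\beta|^2)
\]
on the ball of radius $L=\sqrt{\gamma/8}$, and $L\to\infty$.

Under the conditioning $H(0)=0$. Let $H_1,H_2,\ldots$ be the homogeneous parts of
$H$. They are orthogonal on spheres, so their $L^2$ norms on the unit sphere satisfy
$\KK_z[\sum_kL^{2k-2}\|H_k\|^2]\le C\varpi(z)$. The supremum of a holomorphic function
on a ball is controlled by its $L^2$ norm on a sphere of twice the radius. For every
fixed $K'$ we get
\[
 \KK_z\big[\|H_1\|^2\big]\le C\varpi(z),\qquad
 \KK_z\Big[\sup_{|(\zeta,\beta)|\le K'}|H-H_1|^2\Big]\le C_{K'}\,\varpi(z)/L^2 .
\]
Apply \eqref{eq:KR} with $\Psi$ equal to either of these quantities divided by
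$|D|^2$, and use \eqref{eq:reg}. Since $\partial_\zeta H(0)=D$, we find that,
simultaneously for all the eigenvalues considered,
\[
 H(\zeta,\beta)/D=\zeta-\ell(\beta)+o_P(1),\qquad\|\ell\|=O_P(1),
\]
uniformly on each fixed ball. The number $z/(1-\eps^2\zeta)$ is an eigenvalue of
$A(a+\eps\beta)$ exactly when $H(\zeta,(1-\eps^2\zeta)\beta/z)=0$. By Rouch\'e's
theorem, this equation has a unique solution $\zeta=\ell(\beta)/z+o_P(1)$ in a large
disc, and the solution is holomorphic in $\beta$. This proves the expansion. The
last claim follows from \eqref{eq:dens} and \eqref{eq:reg}, because $W\le C/\gamma$
at regular points of $\Omega_{-K}$.
\end{proof}

\subsection{Motion of the rightmost eigenvalues}\label{sect:motion}

\begin{proof}[Proof of Theorem~\ref{thm:motion}]
Lemma~\ref{lem:linear} applies to $G$ and provides the branches $\lambda_j(w)$. Let
$\xi_{j,n}$ be the gradient of $\eps^{-2}\log\lambda_j(w)$ at $w=0$. By the lemma and
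Cauchy's estimates, $\xi_{j,n}=O_P(1)$ and
\begin{equation}\label{eq:branch}
 \eps^{-2}\log\frac{\lambda_j(w)}{\lambda_j}=\xi_{j,n}^Tw+o_P(1)
\end{equation}
on bounded sets. It remains to find the joint limit law of the $\xi_{j,n}$ and to
prove (b).

\emph{Independence.} Let $v_j$ be a unit right eigenvector, and $u_j$ the left
eigenvector with $u_j^*v_j=1$. The $l$th entry of $\xi_{j,n}$ is
$u_j^*G_l'v_j/(\eps\lambda_j)$. Given $G$, these entries are jointly centered
Gaussian, and entries with different $l$ are independent. Denote their conditional
second moment by $2V_{j,n}$. Since $\xi_{j,n}$ is tight, so is $V_{j,n}$. For fixed
$l$, the Hermitian correlation between the indices $i$ and $j$ is at most
$|v_i^*v_j|$ in modulus. The bilinear correlation is at most $|v_i^Tv_j|$ in the real
case, and zero in the complex case.

We know that $v_i^Tv_i=o_P(1)$. For $i\neq j$, let $\mathcal V$ be the span of $v_i$ in
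the complex case, and of $v_i$ and $\bar v_i$ in the real case. Under the conditioning
in \eqref{eq:KR}, the matrix $G$ has the form
$\left(\begin{smallmatrix}B&F\\0&G''\end{smallmatrix}\right)$ with respect to
$\mathcal V\oplus\mathcal V^\perp$. The block $F$ has independent Gaussian entries of
variance $1/n$ and is independent of $G''$, and $D$ does not depend on $F$. By
\eqref{eq:KR} and a union bound, with probability tending to one we have
$\|Fv'\|\le n^{-1/2}\log n$ for all unit eigenvectors $v'$ of $G''$.

Now $v_j$ is proportional to $((\lambda_jI-B)^{-1}Fv',v')$ for one such $v'$. By
Theorem~\ref{thm:known} and $v_i^Tv_i=o_P(1)$, we have
$\|(\lambda_jI-B)^{-1}\|=O_P(1/\eps)$. So the projection of $v_j$ on $\mathcal V$ is
$o_P(1)$, and all the correlations tend to zero.

Pass to a subsequence along which $(x_{j,n},y_{j,n},V_{j,n},\xi_{j,n})_j$ converges
in law, and call the limit $(x_j,y_j,V_j,\xi_j)_j$. Given $(x_j,y_j,V_j)_j$, the real
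and imaginary parts of all entries of all the $\xi_j$ are independent centered normal
variables. Those of $\xi_j$ have variance $V_j$.

\emph{The variance.} We show that $V_j=1$. For real $\tau$, the pair
\[
 \tilde G=\frac{G+\eps\tau G_1'}{\sqrt{1+\eps^2\tau^2}},\qquad
 \tilde G_1'=\frac{G_1'-\eps\tau G}{\sqrt{1+\eps^2\tau^2}}
\]
has the same law as $(G,G_1')$. Moreover,
\[
 \tilde G+\eps w_1\tilde G_1'=\frac{1-\eps^2\tau w_1}{\sqrt{1+\eps^2\tau^2}}
 \Big(G+\eps\,\frac{\tau+w_1}{1-\eps^2\tau w_1}\,G_1'\Big).
\]
Let $p_j$ be the real part of the first entry of $\xi_j$. By \eqref{eq:branch}, a
branch with limiting data $(x,y,p)$ gives a branch of the rotated pair with the same
$y$, and with $(x,p)$ replaced by
\[
 T_\tau(x,p)=(x+p\tau-\tau^2/2,\ p-\tau).
\]
Taking a joint subsequential limit for the two pairs, we see that $T_\tau$ maps the
limit process into a process with the same law.

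Fix a bounded interval of values of $y$, and let $\Lambda$ be the mean measure of the
points $(x_j,p_j)$ with $y_j$ in that interval. Its marginal in $x$ is $c_0e^{-x}dx$
for a constant $c_0$. We have shown that $T_\tau\Lambda\le\Lambda$ for all real
$\tau$, and hence $T_\tau\Lambda=\Lambda$. In the coordinates $e=x+p^2/2$ and $p$, the
map $T_\tau$ is a translation in $p$. Therefore $\Lambda=\Lambda_0(de)\,dp$ for some
measure $\Lambda_0$. Its tail $\Theta(e)=\Lambda_0((e,\infty))$ satisfies
\[
 \int_\RR\Theta(x+p^2/2)\,dp=c_0e^{-x}\qquad\text{for all }x .
\]
Replace $x$ by $x+p'^2/2$ and integrate over $p'$. In polar coordinates this gives
$2\pi\int_x^\infty\Theta=\sqrt{2\pi}\,c_0e^{-x}$. It follows that
\[
 \Lambda=c_0e^{-x}dx\cdot(2\pi)^{-1/2}e^{-p^2/2}dp .
\]
Restrict the mean measure to a half-line $x>x_0$ and normalize it. Then $p$ is
standard normal, and it is also a mixture of centered normal laws with variance $V$.
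Comparing second and fourth moments gives $\EE V=\EE V^2=1$. So $V_j=1$ almost surely
for all $j$. Every subsequential limit thus has the asserted law, and Skorokhod's
representation theorem yields (a).

\emph{No other eigenvalues.} Fix $J$. With probability tending to one, the first $J$
branches, and their conjugates in the real case, exist on $|w|\le2K$. They do not
meet, because the limits $y_j$ are distinct and nonzero. Divide the characteristic
polynomial of $G(w)$ by the corresponding linear factors. Let $U(w)$ be the maximum of
$\eps^{-2}(\re z-1-d)$ over the remaining roots $z$. Then $(U+K+1)_+$ is
plurisubharmonic. By Lemma~\ref{lem:tail}(a), its supremum on $|w|\le2K$ is $O_P(1)$,
uniformly in $J$.

Fix $w$ in this ball with $\im w\ne0$, and write $G(w)=\sqrt{1+\eps^2|w|^2}\,A(a)$. In
the complex case $q=1$, and in the real case $q=(4+o(1))\eps^2|\im w|^2$. So
Lemma~\ref{lem:linear} applies to $a$, with a larger value of $K$. For $|w'|\le2K$ we
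can write $G(w')=\alpha A(a+\eps\beta)$, where $\alpha=1+O(\eps^2)$ and $\beta\perp a$
is bounded, and both are holomorphic in $w'$.

Each eigenvalue of $G(w)$ with real part above $1+d-(K+1)\eps^2$ therefore continues
holomorphically over the ball. Its value at $w'=0$ is an eigenvalue of $G$ with real
part at least $1+d-O_P(\eps^2)$. By Theorem~\ref{thm:known}, for large $J$ that value
is one of $\lambda_1,\ldots,\lambda_J$ or, in the real case, a conjugate. As it is
simple, the continuation is one of the branches which were divided out. Since the
eigenvalues of $G(w)$ are almost surely simple, $U(w)\le-K-1$ for large $J$.

This holds for almost every $w$. By Fubini's theorem and the bound on the supremum,
the mean of $(U+K+1)_+$ over $|w|\le2K$ tends to zero in probability as $n\to\infty$
and then $J\to\infty$. Hence its supremum over $|w|\le K$ is less than one for large
$J$, which is (b).
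\end{proof}

\subsection{Free delays}\label{sect:free}

For later use we allow small phase shifts and consider
\begin{equation}\label{eq:shifted}
 \det\Big((s+\mu)I-\sum_{k=0}^m\sigma_ke^{-i\eps\theta_k-h_ks}G_k\Big)=0 .
\end{equation}
Here $\theta_0=0$, and $\theta$ ranges over a bounded subset of $\RR^m$. In the real
case we take $\theta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Complete $\sigma=(\sigma_k)$ to a real orthonormal basis $\sigma,e_1,\ldots,e_m$. Then
$G=\sum_k\sigma_kG_k$ and $G_l'=\sum_k(e_l)_kG_k$ are independent Ginibre matrices.
Put $(\Pi\psi)_l=\sum_k(e_l)_k\sigma_k\psi_k$, so that
$\|\psi\|_\sigma^2=\av\psi^2+|\Pi\psi|^2$ for real $\psi$. For bounded complex $\psi$,
\begin{equation}\label{eq:alpha}
 \sum_k\sigma_ke^{-i\eps\psi_k}G_k=\alpha\,G(w),
\end{equation}
where $\alpha=\sum_k\sigma_k^2e^{-i\eps\psi_k}$ and
\[
 \log\alpha=-i\eps\av\psi-\tfrac12\eps^2(\Pi\psi)^T\Pi\psi+O(\eps^3),\qquad
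 w=-i\Pi\psi+O(\eps).
\]
We work on the probability space of Theorem~\ref{thm:motion} and define
$(E_j,\phi_j)$ by
\[
 \av{\phi_j}=y_j,\qquad\Pi\phi_j=\im\xi_j,\qquad E_j=x_j+\tfrac12|\im\xi_j|^2 .
\]
These points form a Poisson process with intensity \eqref{eq:intensity}, and
$f_j(0)=x_j-y_j^2/2$.

\emph{Construction of the eigenvalues.} Substitute $s=i\eps(1-\av\eta)\zeta$, where
$\eta=\eta(h)$. Then $h_ks=i\eps\eta_k\zeta$, so the sum in \eqref{eq:shifted} is
\eqref{eq:alpha} with $\psi=\theta+\zeta\eta$. The $j$th branch gives a root when
$\mu+s=\alpha\lambda_j(w)$. Take logarithms, divide by $\eps$ and use $d=o(\eps)$. The
equation becomes
\begin{equation}\label{eq:root}
 i(\zeta+\av\theta-y_{j,n})=\eps\Big[x_j-t-i\xi_j^T\Pi\psi-\tfrac12(\Pi\psi)^T\Pi\psi
 -\tfrac12(1-\av\eta)^2\zeta^2+o_P(1)\Big].
\end{equation}
The error is holomorphic in $(\zeta,\eta,\theta)$ and uniform on bounded complex
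sets. In particular, nothing degenerates at $\av\eta=1$.

By Rouch\'e's theorem, \eqref{eq:root} has exactly one solution $\zeta_{j,n}$ in a
large disc. It is holomorphic in $(\eta,\theta)$ and tends to $\av{\phi_j-\theta}$.
For real $\eta$ and $\theta$, put $f_{j,n}=t+\eps^{-1}\re(i\zeta_{j,n})$. (On the
exceptional event, whose probability tends to zero, put $f_{j,n}=0$.) Taking real
parts in \eqref{eq:root} and completing the square, we get
\begin{equation}\label{eq:limit}
 f_{j,n}\to f_j(\eta,\theta):=E_j-\tfrac12\big\|(\phi_j-\theta)-\av{\phi_j-\theta}\eta\big\|_\sigma^2 .
\end{equation}
The convergence is in probability and is uniform for $\eta\in\Sigma$ and bounded
$\theta$. By Cauchy's estimates it extends to all derivatives. The root
$s_j=i\eps(1-\av\eta)\zeta_{j,n}$ has the real part stated in (a), for every
$h\in\RR_+^m$.

\emph{Completeness.} Let $h\in\mathcal H$, and let $s$ be a root of
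\eqref{eq:shifted} with $\re s\ge0$. With probability tending to one all
$\|G_k\|\le3$, and then $|s|\le C$. The vector of coefficients in \eqref{eq:shifted}
has norm at most one. Normalize it and multiply it by $e^{-i\arg(\mu+s)}$. We obtain a
unit vector $a'$ with $|a'-\sigma|\le C(|s|+\eps)$, such that $A(a')$ has a real
eigenvalue which is at least $|\mu+s|\ge\mu+c|s|^2$.

For $k\eps\le|s|\le(k+1)\eps$, the possible $a'$ are covered by $C(k+1)^{2m+2}$ balls
of radius $\eps$. By Lemma~\ref{lem:tail}(b), for large $k_0$ the probability that
there is such a root with $|s|\ge k_0\eps$, for any of the admitted $h$ and $\theta$,
is at most
\begin{equation}\label{eq:union}
 C\sum_{k\ge k_0}(k+1)^{2m+2}e^{-c(t+ck^2)}+o(1).
\end{equation}
This can be made arbitrarily small. If $|s|\le k_0\eps$, then $w$ is bounded and
$z=(\mu+s)/\alpha$ is an eigenvalue of $G(w)$. Since $|z|\ge\mu$ and
$\arg z=O(\eps)$, we have $\re z>1+d-K\eps^2$ for some $K$. By
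Theorem~\ref{thm:motion}(b), for large $J$ the number $z$ lies on one of the first $J$
branches or their conjugates. Uniqueness in \eqref{eq:root} shows that $s$ equals
$s_j$, or $\bar s_j$ in the real case. This proves (a), also with the phase shifts.

\emph{The limit region.} Now let $\theta=0$. The map $\phi\mapsto\phi-\av\phi\eta$ has
determinant $1-\av\eta=1/(1+\av h)$, and $f_j$ is even in $\phi_j$. By
\eqref{eq:intensity}, the number of $j$ with $f_j(\eta(h))\ge t$ is Poisson with mean
$\kappa(1+\av h)e^{-t}$. Together with (a), this gives the formula in (c). On a
bounded set of delays we have $\|\phi-\av\phi\eta\|_\sigma\ge c\|\phi\|_\sigma$, so
only finitely many $f_j$ reach the level $t$ there.

Cover the face $\av\eta=1$ of $\Sigma$ by $O(L^m)$ balls of radius $1/L$ with centers
on the face. The ball with center $\eta^0$ is contained in $\{f_j>t\}$ if
\[
 0<\av{\phi_j}<L,\qquad\|\phi_j-\av{\phi_j}\eta^0\|_\sigma<1,\qquad E_j>t+2 .
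\]
This set of points has intensity at least $cL$. So, except with probability
$O(L^me^{-cL})$, finitely many of the sets $\{f_j>t\}$ cover a neighborhood of the
face. Letting $L\to\infty$ completes the proof of (c).

Finally, denote the right-hand side of (b) by $\St_{n,J}$. The roots $s_j$ exist for
all $h$, so $\St_n\subset\St_{n,J}$ with probability tending to one. By the covering
just found and the uniform convergence on $\Sigma$, the set $\St_{n,J}$ lies in a
fixed bounded set $\mathcal H$ with probability as close to one as we wish, if
$\mathcal H$, $J$ and $n$ are large. On $\mathcal H$ the two sets agree by (a). This
proves (b).
\end{proof}

\begin{rem}[Outside the window]
The same estimates give three further statements, each with probability tending to
one.
\begin{enumerate}
\item[(i)] If $\mu\ge1+Cd$, with $C$ sufficiently large in terms of $m$, then
 $\St_n=\RR_+^m$. To see this, cover the whole unit sphere by polynomially many balls
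 of radius $\eps$, and apply Lemma~\ref{lem:tail}(b) with $x$ a large multiple of
 $\log n$. Here $\eps^2\log n\asymp d$.
\item[(ii)] If $t=t_n\to+\infty$, then $\St_n$ contains any given bounded set. This
 follows from (i) and from \eqref{eq:union} with $k_0=0$.
\item[(iii)] If $t=t_n\to-\infty$ and $\eps t_n$ stays bounded, then $\St_n$ is empty.
 Indeed, the bracket in \eqref{eq:root} for $j=1$ is then $|t_n|(1+o(1))+O_P(1)$,
 uniformly on $\Sigma$, so that $\re s_1>0$ for every $h$.
\end{enumerate}
\end{rem}

\subsection{Commensurate delays}\label{sect:ray}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
On the ray, $f_j$ is a strictly concave quadratic function of $\tau/(1+\tau\av\nu)$.
It therefore crosses the level $t$ at most once upwards and at most once downwards.
Almost surely all crossings are transversal, distinct and different from $\tau=0$.
By Theorem~\ref{thm:free} and the convergence of the first derivatives, the critical
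delays in a bounded interval converge to these crossings, with the same directions.
Likewise, the stability intervals on the whole ray converge to those of $\St$. It
remains to compute in the limit model.

By the mapping theorem \cite{LP}, the upward crossings form a Poisson process, and so
do the downward crossings. Put $\psi=\phi-\av\phi\eta$. A crossing at $\tau$ means
that $E=t+\frac12\|\psi\|_\sigma^2$. Let $(\cdot,\cdot)_\sigma$ be the inner product
belonging to $\|\cdot\|_\sigma$. From $\av\phi=(1+\av h)\av\psi$ and
$d\eta/d\tau=\nu/(1+\av h)^2$ we get
\[
 \frac{df}{d\tau}=\frac{\av\psi\,(\psi,\nu)_\sigma}{1+\av h}.
\]
Change variables in \eqref{eq:intensity}, first from $E$ to $\tau$ and then from
$\phi$ to $\psi$. The second Jacobian is $1+\av h$ and cancels the denominator. The
rates are therefore independent of $\tau$:
\[
 r_\pm=\kappa e^{-t}\,\EE\big(\av\psi\,(\psi,\nu)_\sigma\big)_\pm ,
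\]
where $\psi$ is standard Gaussian for $\|\cdot\|_\sigma$. The variables $Z_1=\av\psi$
and $Z_2=(\psi,\nu)_\sigma/\|\nu\|_\sigma$ are standard normal with correlation
$\cos\vartheta$. Integration in polar coordinates gives
$\EE(Z_1Z_2)_-=(\sin\vartheta-\vartheta\cos\vartheta)/\pi$, and
$\EE(Z_1Z_2)_+$ exceeds this by $\cos\vartheta$. These are the stated rates.

The segment $0\le\tau\le T$ lies in $\St$ exactly when no $f_j$ has $f_j(0)\ge t$ and
no $f_j$ crosses upwards in $(0,T]$. By concavity these two sets of points are
disjoint. Their intensities are $\kappa e^{-t}$ and $r_+T$, which gives the law of the
delay margin.

Each stability interval ends at an upward crossing where all the other $f_j$ are
below $t$. By the Mecke formula \cite{LP}, the mean number of such crossings is
\[
 \int_0^\infty r_+\exp\big(-\kappa(1+\tau\av\nu)e^{-t}\big)\,d\tau
 =(1+c_\nu)\exp(-\kappa e^{-t}).\qedhere
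\]
\end{proof}

\subsection{Oscillating nodes}\label{sect:osc}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Let $h^n\to h^0\in B$, and consider the delays $h=h^n+\eps\theta/\omega_0$. Write the
eigenvalues of \eqref{eq:osc} as $i\omega_0+s$. The characteristic equation becomes
\eqref{eq:shifted}, with $G_k$ replaced by $e^{-i\omega_0h^n_k}G_k$. This replacement
does not change the law of the matrices.

By Section~\ref{sect:free}, for bounded $\theta$ and for large $J$, the equation is
stable exactly when $\max_{j\le J}f_{j,n}<t$. By \eqref{eq:limit}, this maximum
converges locally uniformly, as $n\to\infty$ and then $J\to\infty$, to
\[
 X(\theta)=\max_jf_j(\eta(h^0),\theta).
\]
A translation of $\theta$ corresponds to a translation of the Poisson points
$\phi_j$, under which \eqref{eq:intensity} is invariant. So $X$ is stationary and
mixing. Also $\PP(X(\theta)=t)=0$ and
\[
 \PP(X(\theta)<t)=\pi_0(h^0):=\exp\big(-(1+\av{h^0})e^{-t}\big).
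\]

Let $\pi_1(h^0)$ be the probability that $X<t$ at the center of a unit cube and $X>t$
on its entire boundary. We claim that $\pi_1(h^0)>0$. The sets
$\{\theta:f_j>t\}$ are homothetic ellipsoids, and any open range of centers and radii
has positive intensity. With positive probability, finitely many small ellipsoids
which miss the center cover the boundary. This event is independent of the event
that no ellipsoid contains the center, and the claim follows.

Divide delay space into cells of side $\eps/\omega_0$, and group the cells into cubic
blocks of $L^m$ cells. For $h^0\in B$, let $F_0(h^0)$ be the stable fraction of the
volume of the block containing $h^0$. Let $F_1(h^0)$ be the fraction of its cells which
have a stable center and no stable boundary point. The local convergence and the
ergodic theorem give
\[
 \lim_{L\to\infty}\limsup_{n\to\infty}
 \Big(\EE|F_0(h^0)-\pi_0(h^0)|+\EE\big(\pi_1(h^0)-F_1(h^0)\big)_+\Big)=0 .
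\]
Integrate over $h^0\in B$ and use bounded convergence. The blocks which meet the
boundary of $B$ have total volume $O(L\eps)$, so we obtain the limit of the volume.
Each cell counted by $F_1$ contains a connected component of $\St_n'$ in its interior.
The number of components inside $B$ is therefore at least
$(\omega_0/\eps)^m(\int_B\pi_1-o_P(1))$, and $\eps^{-1}\asymp(n\log n)^{1/4}$.
\end{proof}

\section{Examples}

The numbers below are evaluations of the limit formulas, not simulations. We choose
$t$ so that $\kappa e^{-t}=\log2$. The system without delays is then stable with
limiting probability $\frac12$.

\begin{exmp}[$m=1$]
Here $\nu_1=1$, $\av\nu=\sigma_1^2$ and $\cos\vartheta=\sigma_1$. If the two couplings
are equally strong, then $\vartheta=\pi/4$ and $c_\nu=1/\pi-1/4\approx0.068$. Given
stability at $h=0$, the limiting delay margin is exponential with mean
$1/r_+\approx2.70$. The mean number of stability intervals which do not contain $h=0$
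is $c_\nu/2\approx0.034$.

If $\sigma_1=0.1$, then $c_\nu\approx2.70$. The mean margin is about $39$, and there are
on average $1.35$ stability intervals which do not contain $h=0$. In the limit model a
weak delayed coupling thus causes more stability switches than a strong one. Their
mean number grows in proportion to $1/\sigma_1$ as $\sigma_1\to0$.
\end{exmp}

\begin{exmp}[$m=2$, commensurate delays]
Let $\sigma_k^2=1/3$ and $(h_1,h_2)=(\tau,2\tau)$. Then $\av\nu=1$,
$\tan\vartheta=\sqrt{2/3}$ and $c_\nu\approx0.042$. The limiting probability of
stability at a given $\tau$ is $2^{-1-\tau}$. The limiting probability of stability on
all of $[0,\tau]$ is approximately $2^{-1-1.042\tau}$. The first probability depends
only on the weighted mean of the delays, while the second also depends on their
spread.
\end{exmp}

\section{Conclusions}

For May's model with finitely many delays and Gaussian coupling, we have found the
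limit of the whole stability region in the transition window. In the limit, the
critical surfaces are spheres in projective coordinates, and the delay margin and the
rates of critical delays along a ray have closed forms. For complex oscillators the
region splits into a number of islands which grows as a power of the dimension. Both
results come from the linear motion of the rightmost eigenvalues of a Gaussian pencil.

Several questions remain open. Our proofs use Gaussian entries, and they give no rate
of convergence; the known rate without delays is only logarithmic \cite{CESX}. For
oscillators we have proved only a lower bound on the number of islands. Finally, the
system is stable for all delays when $\mu\ge1+Cd$, and is not so in the window
\eqref{eq:window}, but we have not located the transition between these two regimes.

\end{document}
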